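# Descent algorithms for the symmetric Pareto eigenvalue complementarity problem: polynomial average complexity from every starting point under random signs and noise

Claude

*Autonomous unpublished manuscript*

*Abstract.* Zou and Lei proved that every accumulation point of their descent algorithms NCPD, SBD and GSBD solves the symmetric Pareto Eigenvalue Complementarity Problem (EiCP) or its generalized form (GEiCP). We bound the running time of these algorithms without modifying them. Suppose that the signs of the constrained variables are changed at random, that the entries of $A$ have conditional densities at most $\Phi$, and that $\|A\|\le L$, where $\Phi,L\ge1$. Then the expected number of iterations needed to reach tolerance $\varepsilon$, from the worst starting point for each instance, is $O(n^6\Phi^2L^3\log(2/\varepsilon))$. The constant depends only on bounds for $\|B\|$ and $\|B^{-1}\|$, where $B$ is the positive definite second matrix. For arbitrary symmetric $A$, the whole sequence converges, and a variant that solves eigenvalue subproblems exactly terminates finitely. In the random model, this variant reaches a local minimizer of the Rayleigh quotient in an expected polynomial number of iterations.

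*Keywords:* Pareto eigenvalue complementarity problem; descent algorithm; average complexity; sign-invariant model; finite termination

*MSC 2020:* 90C33, 65K10, 65F15, 68Q25

## 1. Introduction

Let $A,B\in\mathbb R^{n\times n}$, and let $K\subset\mathbb R^n$ be a closed convex cone with dual cone $K^+$. The Eigenvalue Complementarity Problem (EiCP) asks for $\lambda\in\mathbb R$ and $x\ne0$ with

$$x\in K,\qquad Ax-\lambda Bx\in K^+,\qquad x^\top(Ax-\lambda Bx)=0. \tag{1.1}$$

It arises in the study of equilibrium processes [17] and of instabilities in frictional contact [14].

We take $A$ symmetric, $B$ symmetric positive definite, and $K=\{x\mid x_J\ge0\}$ with $J\subset I=\{1,\dots,n\}$. This is the symmetric Pareto EiCP when $J=I$, and the symmetric Pareto Generalized EiCP (GEiCP) in general. Its solutions are the stationary points on $K\setminus\{0\}$ of the Rayleigh quotient

$$\lambda(x)=\frac{x^\top Ax}{x^\top Bx},$$

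see [15]. This fact underlies projected gradient methods [15], [9], the block active set method [4], and the algorithms NCPD, SBD and GSBD of Zou and Lei [23]. The last three combine a nonlinear complementarity function with an exact line search. The main result of [23] (Theorems 2.3, 2.4 and 3.2 there) is that their accumulation points solve (1.1).

Stronger asymptotic results are available. Niu [12] obtained convergence of the whole sequence for DC algorithms. Chen, Pan and Qi [5] showed that a quadratic form on the intersection of a polyhedral cone and the sphere has Kurdyka–Łojasiewicz exponent $1/2$, which is the standard route to an eventual linear rate. The constants in such a rate depend on the instance. The elementary descent estimate has explicit constants, but gives a number of iterations of order $\varepsilon^{-2}$. Neither argument yields a bound polynomial in both $n$ and $\log(1/\varepsilon)$. For the closely related quadratic programs on a box or a simplex, computing a stationary point to high accuracy is CLS-complete [7], [8].

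It is therefore natural to consider random data. Pivoting methods for linear programming and linear complementarity are polynomial on average under random sign changes [1], [20]. Path following is polynomial on average for the unconstrained complex Gaussian eigenvalue problem [2]. For Gaussian matrices and the nonnegative orthant, Montanari and Richard [11] showed that message passing approximates the extreme value of $\lambda(x)$ within any fixed relative error as $n\to\infty$. Cortild and Cartis [6] obtained smoothed bounds for gradient descent that are logarithmic in $1/\varepsilon$, under structural conditions such as radial monotonicity. These results do not control a descent trajectory that starts anywhere and may pass through any of the exponentially many faces of $K$.

Our main result, Theorem 3.1, gives such control. Assume that the data undergo random sign changes, that the entries of $A$ have conditional densities at most $\Phi$, and that $\|A\|\le L$, with $\Phi,L\ge1$. Then the directions $d^k$ of NCPD, SBD (with parameter $\beta\le1$) and GSBD satisfy, for $0<\varepsilon\le1$,

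$$\mathbb E\Big[\sup_{x^0}\#\{k\mid\|d^k\|>\varepsilon\}\Big]=O\Big(n^6\Phi^2L^3\log\frac2\varepsilon\Big).$$

The constant depends only on bounds for $\|B\|$ and $\|B^{-1}\|$. The supremum is inside the expectation, so the starting point may be chosen after the matrices are known. The model includes the random test problems of [23, Example 4.2]. To our knowledge, no bound of this kind has been published for a descent method for (1.1).

The proof estimates the set of values that $\lambda$ takes at nearly stationary points, in the spirit of Yomdin's quantitative Sard theorem [22]. Counting sign patterns comes from [1], [20], and the bounded density hypothesis from smoothed analysis [19], [3]. The usual sign count applies to exact nondegenerate solutions, whereas an approximate solution can be compatible with exponentially many sign patterns. The new step, Lemma 3.2, replaces it by a least singular vector of a rectangular submatrix. Each undetermined sign then corresponds to an extra row, and each extra row makes a small singular value less likely.

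Section 2 presents the algorithms, proves an iteration bound for arbitrary data, and gives the finitely terminating variant. Section 3 treats random data. Section 4 contains examples, and Section 5 concludes.

## 2. The symmetric Pareto EiCP and GEiCP

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. Fix

$$L\ge\max\{1,\|A\|\},\qquad b\ge\max\{\|B\|,\|B^{-1}\|\}.$$

Then $|\lambda(x)|\le bL$, and $\|A-tB\|\le2b^2L$ for $|t|\le bL$. We write $p\lesssim q$ if $p\le Cq$ with $C$ depending only on $b$. A subvector $x_S$ is identified with its extension by zeros. The submatrix of $M$ with rows $U$ and columns $T$ is $M_{UT}$, and $M_S=M_{SS}$.

For $x\in K\setminus\{0\}$ put

$$g=\nabla\lambda(x)=\frac{2(A-\lambda(x)B)x}{x^\top Bx},\qquad m_i=\begin{cases}\min\{x_i,g_i\},&i\in J,\\ g_i,&i\notin J.\end{cases}$$

We have $x^\top g=0$, and $(\lambda(x),x)$ solves (1.1) if and only if $m=0$. With the Fischer–Burmeister function $\phi(a,t)=a+t-\sqrt{a^2+t^2}$, the directions of [23] are as follows.

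- **NCPD** ($J=I$, $B$ the identity): $d_i=-\phi(x_i,g_i)$.
- **SBD** ($J=I$, $B$ the identity): $d_i=-x_i$ if $x_i\le\beta g_i$, $d_i=-g_i$ if $x_i\ge g_i$, and $d_i=-\phi(x_i,g_i)$ otherwise. We take $0<\beta\le1$, the range in which these cases are consistent.
- **GSBD**: $d_i=-\phi(x_i,g_i)$ for $i\in J$, and $d_i=-g_i$ for $i\notin J$.

Let $\|\cdot\|_*$ be the $\ell_1$ norm for NCPD and SBD, and the Euclidean norm for GSBD. We call $x$ *normalized* if $\|x\|_*=1$. In that case $n^{-1/2}\le\|x\|\le1$.

**Framework 1** (the descent algorithms of [23])

*Input:* a normalized $x^0\in K$. For $k=0,1,\dots$:

*Step 1.* Compute the direction $d^k$ at $x^k$.

*Step 2.* Choose $\mu_k\in[0,1]$ minimizing $\lambda(x^k+\mu d^k)$.

*Step 3.* Set $x^{k+1}=(x^k+\mu_kd^k)/\|x^k+\mu_kd^k\|_*$.

Step 2 reduces to a quadratic equation [4], so an iteration costs $O(n^2)$ operations. The stopping test is $\|d^k\|\le\varepsilon$. We let the iteration run indefinitely and count all indices at which this test fails.

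**Lemma 2.1.** *Each of the three directions satisfies $x+d\in K$ and $d_i=-\alpha_im_i$ with $\frac12\le\alpha_i\le2$.*

*Proof.* Let $a\ge0$. If $t\ge0$ and $(a,t)\ne(0,0)$, then

$$\phi(a,t)=\frac{2at}{a+t+\sqrt{a^2+t^2}},$$

which lies between $\frac12\min\{a,t\}$ and $\min\{a,t\}$. If $t<0$, then $0\le\sqrt{a^2+t^2}-a\le|t|$ gives $2t\le\phi(a,t)\le t$. In every case $a-\phi(a,t)\ge0$. In the branches that do not involve $\phi$, we have $d_i=-m_i$. □

For $x\in K\setminus\{0\}$ put $u=x/\|x\|$ and $w=(A-\lambda(x)B)u$. Define

$$S=S(x)=J^c\cup\{i\in J\mid Lu_i>w_i\},\qquad N=I\setminus S,$$

$$r=r(x)=\big(\|w_S\|^2+L\,u_N^\top w_N\big)^{1/2}.$$

Since $w_N\ge Lu_N\ge0$,

$$\|w_S\|\le r,\qquad\|u_N\|\le r/L,\qquad0\le u_N^\top w_N\le r^2/L. \tag{2.1}$$

Moreover $u_S\ne0$, for otherwise $0=u^\top w=u_N^\top w_N\ge L$.

**Lemma 2.2.** *Let $x\in K$ be normalized. Then $x+\mu d\ne0$ for all $\mu\in[0,1]$, and*

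$$\|d\|\lesssim\sqrt n\,r(x),\qquad\lambda(x)-\min_{0\le\mu\le1}\lambda(x+\mu d)\gtrsim\frac{r(x)^2}{nL^2}.$$

*Proof.* Put $\nu=\|x\|$ and $\chi=2/(u^\top Bu)\in[2/b,2b]$, so that $g=\chi w/\nu$.

If $i\notin J$ or $w_i<0$, then $g_im_i=\chi^2w_i^2/\nu^2$, and the index $i$ contributes $w_i^2$ to $r^2$. Otherwise $g_im_i=\chi w_i\min\{u_i,\chi w_i/\nu^2\}$, and the contribution is $w_i\min\{Lu_i,w_i\}$. Comparing term by term gives

$$r^2/L\lesssim g^\top m\lesssim r^2/\nu^2.$$

We also have $m_i^2\le g_im_i$ and $|m_i|\le|g_i|$ for every $i$. Hence $\|d\|\le2\|m\|\lesssim r/\nu\le\sqrt n\,r$.

By Lemma 2.1, the number $p=-g^\top d$ satisfies $p\gtrsim r^2/L$ and $\|d\|^2\le2p$. If $d\ne0$ and $\mu>0$, then $g^\top(x+\mu d)=-\mu p<0$, so $x+\mu d\ne0$.

Let $M=A-\lambda(x)B$ and $\mu=\nu^2/(8b^3L)\le1$. Then

$$(x+\mu d)^\top M(x+\mu d)=-\mu p\,x^\top Bx+\mu^2d^\top Md\le-\mu p\Big(\frac{\nu^2}b-4\mu b^2L\Big)=-\frac{\mu p\nu^2}{2b}.$$

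Since $\|d\|\le2\|g\|\lesssim L/\nu$, we have $\|x+\mu d\|\lesssim\nu$. Dividing by $(x+\mu d)^\top B(x+\mu d)$ yields

$$\lambda(x)-\lambda(x+\mu d)\gtrsim\mu p\gtrsim\frac{\nu^2r^2}{L^2}\ge\frac{r^2}{nL^2}.\qquad\square$$

Exact solutions are eigenvectors of principal subpencils that satisfy certain sign conditions [17], [15]. We need a quantitative form of this description.

**Definition 2.1.** A *face* is a nonempty set $S$ with $J^c\subset S\subset I$. Let $R_S(z,t)$ be the distance from $(A-tB)z$ to the cone $\{y\mid y_S=0,\ y_{I\setminus S}\ge0\}$, and put

$$F_S(t)=\min\{R_S(z,t)\mid z\in K,\ \operatorname{supp}z\subset S,\ \|z\|=1\}.$$

A *pair* $(S,\theta)$ consists of a face $S$ and an eigenvalue $\theta$ of the pencil $(A_S,B_S)$. Let $\gamma(S,\theta)$ be the distance from $\theta$ to the eigenvalues of this pencil that differ from $\theta$, with $\gamma=\infty$ if there are none. For $s>0$ put

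$$h(S,\theta)=\max\{F_S(\theta),\gamma(S,\theta)\},\qquad\kappa(s)=\sum_{(S,\theta):\,F_S(\theta)\le s}\frac1{\min\{s,h(S,\theta)\}}.$$

The function $F_S$ is $b$-Lipschitz. There are at most $n2^{|J|}$ pairs, and each has $h>0$. Thus $\kappa(s)$ is finite for all data.

To $x\in K\setminus\{0\}$ we attach the pair $(S(x),\theta(x))$. Here $\theta(x)$ is an eigenvalue of $(A_S,B_S)$ nearest to $\lambda(x_S)$, with $S=S(x)$.

**Lemma 2.3.** *There is $C_1\ge1$, depending only on $b$, with the following property. If $r=r(x)\le\frac12$, then the pair $(S,\theta)$ attached to $x$ satisfies*

$$F_S(\theta)\le C_1r,\qquad|\lambda(x)-\theta|\le\frac{C_1r^2}{\min\{1,h(S,\theta)\}}.$$

*Proof.* By (2.1), $\|u_S\|^2\ge\frac34$. Put $z=u_S/\|u_S\|$ and $M=A-\lambda(x)B$. We have

$$Mu_S=w-Mu_N,\qquad u_S^\top Mu_S=-2u_N^\top w_N+u_N^\top Mu_N.$$

Together with (2.1) and $w_N\ge0$, these identities give

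$$R_S(z,\lambda(x))\lesssim r,\qquad|\lambda(z)-\lambda(x)|\lesssim r^2. \tag{2.2}$$

We now use the Kato–Temple argument, see [13]. Put

$$H=B_S^{-1/2}A_SB_S^{-1/2},\qquad\zeta=\frac{B_S^{1/2}z}{\|B_S^{1/2}z\|},\qquad\tau=\lambda(z)=\zeta^\top H\zeta.$$

Then $\delta:=\|H\zeta-\tau\zeta\|\le\|H\zeta-\lambda(x)\zeta\|\lesssim r$.

If $\tau\ne\theta$, let $\theta'$ be the nearest eigenvalue of $H$ on the other side of $\tau$. No eigenvalue lies strictly between $\theta$ and $\theta'$, so

$$0\le(H\zeta-\theta\zeta)^\top(H\zeta-\theta'\zeta)=\delta^2-|\tau-\theta|\,|\tau-\theta'|.$$

Here $|\tau-\theta'|\ge\max\{|\tau-\theta|,\gamma/2\}$, where $\gamma=\gamma(S,\theta)$. Therefore $|\tau-\theta|\le\min\{\delta,2\delta^2/\gamma\}$, and this also holds if $\tau=\theta$. With (2.2) we obtain

$$|\lambda(x)-\theta|\lesssim r,\qquad F_S(\theta)\lesssim r,\qquad|\lambda(x)-\theta|\lesssim\frac{r^2}{\min\{1,\gamma\}}.$$

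The first two estimates give $F_S(\theta)\,|\lambda(x)-\theta|\lesssim r^2$. Combining this with the third proves the lemma. □

A *descent sequence* is a finite or infinite sequence of normalized points of $K$ such that

$$\lambda(x^{k+1})\le\min_{0\le\mu\le1}\lambda(x^k+\mu d^k).$$

Framework 1 generates such a sequence. We write $r_k=r(x^k)$ and count only indices that have a successor.

**Theorem 2.1.** *Let $A$ be symmetric, $B$ symmetric positive definite, and $0<s\le1/(2n)$. Every descent sequence satisfies:*

(a) $\#\{k\mid r_k>s/C_1\}\lesssim nL^3/s^2$;

(b) $\#\{k\mid\varepsilon/2<r_k\le\varepsilon\}\lesssim nL^2\kappa(s)$ *for* $0<\varepsilon\le s/C_1$;

(c) $\#\{k\mid\|d^k\|>\varepsilon\}\lesssim nL^2\big(L/s^2+\kappa(s)\big)\log(2/\varepsilon)$ *for* $0<\varepsilon\le1$.

*Moreover, every sequence generated by Framework 1 has finite length and converges to a solution of* (1.1).

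*Proof.* The values $\lambda(x^k)$ are nonincreasing and lie in $[-bL,bL]$. Hence (a) follows from Lemma 2.2.

For (b), group the indices by their attached pair $(S,\theta)$. By Lemma 2.3, this pair has $F_S(\theta)\le s$. Within one group, the values $\lambda(x^k)$ lie in an interval of length $\lesssim\varepsilon^2/\min\{s,h(S,\theta)\}$. By Lemma 2.2, any two of them differ by $\gtrsim\varepsilon^2/(nL^2)$. The group therefore has $\lesssim nL^2/\min\{s,h(S,\theta)\}$ members. Summing over the pairs gives (b).

If $\|d^k\|>\varepsilon$, then $r_k\gtrsim\varepsilon/\sqrt n\ge\varepsilon s$. The part of this range below $s/C_1$ is covered by $\lesssim\log(2/\varepsilon)$ intervals of the kind in (b). Together with (a), this proves (c).

Finally, (a) and (b) imply $\sum_kr_k<\infty$, and hence $\sum_k\|d^k\|<\infty$. In Framework 1 we have $\|x^{k+1}-x^k\|_*\le2\|d^k\|_*$, so the sequence has finite length. Since $m$ is continuous and $\|m\|\le2\|d\|$, it vanishes at the limit. □

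The convergence assertion is what the Kurdyka–Łojasiewicz theory [12], [5] leads one to expect. The purpose of Theorem 2.1 is the explicit constant $\kappa(s)$, which is independent of $x^0$ and can be averaged.

We next add a step that makes the method finite. It uses the relation between local minimizers and least eigenvalues on faces, see [18].

For each pair with $F_S(\theta)=0$, fix a vector $v\in K$ supported in $S$ with $R_S(v,\theta)=0$ and $v^\top Bv=1$. Then $(\theta,v)$ solves (1.1). Finding $v$, or showing that none exists, is a sign check if $\theta$ is simple, and reduces to linear programming on the eigenspace otherwise.

Let $T=J^c\cup\operatorname{supp}v$. Then $v$ is an eigenvector of $(A_T,B_T)$. Call the pair *terminal* if $\theta$ equals the least eigenvalue $\theta_1$ of this pencil.

If the pair is not terminal, fix an eigenvector $v_1$ of this pencil for $\theta_1$ with $v_1^\top Bv_1=1$. Let $a$ be the largest number in $(0,1]$ for which $v+av_1\in K$. It exists because $v_{T\cap J}>0$. Since $v^\top Bv_1=0$, the point $y(S,\theta)=v+av_1$ satisfies

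$$\lambda(y(S,\theta))=\theta-(\theta-\theta_1)\frac{a^2}{1+a^2}<\theta. \tag{2.3}$$

**Framework 2** (descent with an exact eigenvalue step)

*Input:* a normalized $x^0\in K$ and the bound $L$. For $k=0,1,\dots$:

*Step 1.* Compute the pair $(S,\theta)$ attached to $x^k$. If $F_S(\theta)=0$ and the pair is terminal, return $(\theta,v)$.

*Step 2.* Compute $x^{k+1}$ as in Framework 1.

*Step 3.* If $F_S(\theta)=0$ and $\lambda(y(S,\theta))<\lambda(x^{k+1})$, replace $x^{k+1}$ by the normalization of $y(S,\theta)$.

**Theorem 2.2.** *For every symmetric $A$, every symmetric positive definite $B$ and every starting point, Framework 2 returns a solution of* (1.1) *after finitely many iterations.*

*Proof.* There are finitely many pairs. By Lemma 2.3 and (2.3), there is therefore $\omega\in(0,\frac12]$ such that the pair attached to any $x$ satisfies

$$r(x)\le\omega\ \Longrightarrow\ F_S(\theta)=0,\ \text{and either }(S,\theta)\text{ is terminal or }\lambda(y(S,\theta))<\lambda(x). \tag{2.4}$$

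The iterates form a descent sequence, so only finitely many have $r_k>\omega$, by Theorem 2.1.

Suppose that $r_k\le\omega$ and the algorithm does not stop. Then $\lambda(x^l)\le\lambda(y(S,\theta))$ for all $l>k$. By (2.4), the same pair cannot be attached to a later iterate with $r_l\le\omega$. Hence the number of iterations with $r_k\le\omega$ is at most the number of pairs with $F_S(\theta)=0$. □

## 3. The random symmetric Pareto EiCP and GEiCP

**Assumption 3.1.** The data are $A=DGD$ and $B=DB_0D$, where:

1. $B_0$ is a fixed symmetric positive definite matrix with $\|B_0\|,\|B_0^{-1}\|\le b$.
2. $G$ is a random symmetric matrix whose entries on and above the diagonal have a joint density. The conditional density of each of them, given all the others, is at most $\Phi$, where $\Phi\ge1$.
3. $D$ is diagonal and independent of $G$. The entries $D_{ii}$, $i\in J$, are independent uniform signs, and $D_{ii}=1$ for $i\notin J$.

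In particular, the assumption covers a fixed positive diagonal $B$ together with a matrix $A$ whose entries on and above the diagonal are independent, symmetrically distributed about $0$, and have densities at most $\Phi$. In that case the sign changes do not alter the distribution.

A conditional density given fewer entries is an average of conditional densities given all the other entries. By the chain rule, any $j$ distinct entries on or above the diagonal therefore have conditional joint density at most $\Phi^j$, given the rest.

Fix $L\ge1$ and write $\mathbb E_L[Y]=\mathbb E[Y\mathbf 1_{\{\|A\|\le L\}}]$. For a matrix $Q$, put $\sigma(Q)=\min_{\|z\|=1}\|Qz\|$.

The first lemma contains elementary estimates of Wegner and Minami type [21], [10]. It also uses the familiar reduction of a least singular value to the distance between one column and the span of the others [16].

**Lemma 3.1.** *Fix $t\in\mathbb R$ and $s>0$, and put $M=G-tB_0$.*

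(a) *If $\emptyset\ne T\subset U\subset I$ and $j=|U\setminus T|$, then*

$$\mathbb P\{\sigma(M_{UT})\le s\}\le n(2n\Phi s)^{j+1}.$$

(b) *Let $\mathcal E_S(t,s)$ be the event that $\|M_Sz\|\le s\|z\|$ on some two-dimensional subspace of $\mathbb R^S$. Then*

$$\mathbb P(\mathcal E_S(t,s))\le n^2(2n\Phi s)^3.$$

*Proof.* (a) For $k\in T$, let $E_k$ be the event that some $z\in\mathbb R^T$ satisfies

$$z_k=1,\qquad\|z\|\le\sqrt n,\qquad\|M_{UT}z\|\le s\sqrt n.$$

Dividing a least singular vector by an entry of largest modulus shows that the events $E_k$ cover the event in (a).

Let $E_k'$ be the event that the column $\xi=M_{U\setminus\{k\},\{k\}}$ is within distance $s\sqrt n$ of the column space of $M_{U\setminus\{k\},T\setminus\{k\}}$. Then $E_k\subset E_k'$, and $E_k'$ does not involve $M_{kk}$.

Fix all entries except $M_{kk}$. Suppose that two completions $M,M'$ satisfy $E_k$, with vectors $z,z'$. By symmetry,

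$$|M_{kk}-M'_{kk}|=|z'^\top M_Tz-z^\top M_T'z'|\le2ns.$$

Thus $\mathbb P(E_k)\le2n\Phi s\,\mathbb P(E_k')$. It remains to prove that $\mathbb P(E_k')\le(2n\Phi s)^j$, and we may assume $j\ge1$.

Condition on the entries outside row and column $k$. This fixes the column space above, which has codimension at least $j$. Choose a matrix $Q$ with $j$ orthonormal rows orthogonal to that space. By the Cauchy–Binet formula, some $j\times j$ minor of $Q$ has modulus at least $n^{-j/2}$.

Condition further on everything except the $j$ corresponding entries of $\xi$. Then $Q\xi$ has density at most $(\Phi\sqrt n)^j$. On $E_k'$ it lies in the cube $[-s\sqrt n,s\sqrt n]^j$. This gives the required bound, and summing over $k$ proves (a).

(b) Take a basis matrix of the subspace, and choose rows $k,l$ whose $2\times2$ minor has largest modulus. Multiply on the right by the inverse of that block. We obtain a basis matrix $V$ whose rows $k,l$ form the identity. By Cramer's rule, all entries of $V$ have modulus at most $1$. The columns of $V$ thus have norm at most $\sqrt n$, and those of $M_SV$ have norm at most $s\sqrt n$.

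Fix $k,l$ and all entries outside the principal block on $\{k,l\}$. Suppose that two completions $M,M'$ admit such matrices $V,V'$. The difference of their blocks equals $V'^\top(M_S-M_S')V$, whose entries have modulus at most $2ns$. Each of $M_{kk},M_{kl},M_{ll}$ is therefore confined to an interval of length $2ns$. Summing over $k,l$ proves (b). □

The next lemma supplies the factor $2^{-|J|}$ that cancels the number of faces.

**Lemma 3.2.** *Fix $t\in\mathbb R$, $s>0$ and a face $S$, and put $M=G-tB_0$. Almost surely,*

$$\mathbb P\{F_S(t)\le s\mid G\}\le2^{1-|J|}\sum_{T\subset S\subset U}2^{|U\setminus T|}\,\mathbf 1_{\{\sigma(M_{UT})\le s\}},$$

*where the sum is over faces $T$ and $U$.*

*Proof.* The discriminant of the characteristic polynomial of $M_{UT}^\top M_{UT}$ is a polynomial in the entries of $M$. It is nonzero at $M=\operatorname{diag}(1,\dots,n)$. Hence, almost surely, all these Gram matrices have simple eigenvalues. Fix such a $G$. For each $T\subset U$, fix a unit eigenvector $\zeta_{TU}$ for the least eigenvalue of $M_{UT}^\top M_{UT}$. These vectors do not depend on $D$.

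Suppose that $F_S(t)\le s$ for a given $D$, and let $z$ attain $F_S(t)$. Put

$$y=(A-tB)z=DMDz,\qquad T=J^c\cup\operatorname{supp}z,\qquad U=S\cup\{i\mid y_i\le0\}.$$

Let $z'$ be a unit vector supported in $T$ and sufficiently close to $z$. Then $z'\in K$, and $(DMDz')_i>0$ for $i\notin U$. Consequently,

$$\|(DMD)_{UT}z'\|\ge R_S(z',t)\ge R_S(z,t)=\|(DMD)_{UT}z\|.$$

A local minimizer of a quadratic form on a unit sphere is an eigenvector for its least eigenvalue. It follows that

$$\sigma(M_{UT})=F_S(t)\le s,\qquad Dz=\pm\zeta_{TU}.$$

Now fix $T$, $U$ and the sign in the last equality. For $i\in T\cap J$, the condition $z_i>0$ determines $D_{ii}$. For $i\notin U$, the condition $y_i=\pm D_{ii}(M\zeta_{TU})_i>0$ determines $D_{ii}$. Only the signs indexed by $U\setminus T$ remain free. So at most $2\cdot2^{|U\setminus T|}$ of the $2^{|J|}$ matrices $D$ lead to a given $(T,U)$. □

From now on, put

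$$s_0=\frac1{8bn^2\Phi},\qquad\kappa=\kappa(s_0),\qquad X(s)=\#\{(S,\theta)\mid h(S,\theta)\le s\}.$$

**Lemma 3.3.** *We have*

$$\mathbb E_L[X(s)]\lesssim n^7\Phi^3Ls^2\quad(0<s\le s_0),\qquad\mathbb E_L[\kappa]\lesssim n^5\Phi^2L.$$

*Proof.* Let $0<s\le s_0$. Choose a grid of $\lesssim L/s$ points such that every point of $[-bL,bL]$ is within distance $s$ of the grid.

Suppose that $\|A\|\le L$ and $F_S(\theta)\le s$. A grid point $t$ within distance $s$ of $\theta$ then satisfies $F_S(t)\le2bs$.

If also $\gamma(S,\theta)\le s$, two eigenvalues of $(A_S,B_S)$ lie within $2s$ of $t$. On the span of two corresponding eigenvectors, $\|(A-tB)_Sz\|\le2bs\|z\|$. Applying $D$ to this subspace shows that $\mathcal E_S(t,2bs)$ occurs. This event depends only on $G$.

Put $\eta=4bn\Phi s$, so that $2n\eta\le1$. For fixed $S$, the set $U\setminus T$ determines both $T$ and $U$. There are thus at most $n^j/j!$ choices with $|U\setminus T|=j$. Lemmas 3.2 and 3.1(a) give

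$$\mathbb P\{F_S(t)\le2bs\}\le2^{1-|J|}\sum_{j\ge0}\frac{(2n)^j}{j!}\,n\eta^{j+1}\lesssim2^{-|J|}n\eta. \tag{3.1}$$

Next, multiply the inequality of Lemma 3.2 by the indicator of $\mathcal E_S(t,2bs)$ and take expectations. Use Lemma 3.1(b) for the terms with $j\le1$, and Lemma 3.1(a) for the others. This gives

$$\begin{aligned}\mathbb P\big(\{F_S(t)\le2bs\}\cap\mathcal E_S(t,2bs)\big)&\le2^{1-|J|}\Big((1+2n)n^2\eta^3+\sum_{j\ge2}\frac{(2n)^j}{j!}\,n\eta^{j+1}\Big)\\&\lesssim2^{-|J|}n^3\eta^3.\end{aligned} \tag{3.2}$$

There are at most $2^{|J|}$ faces, and each $(S,t)$ accounts for at most $n$ pairs. Summing (3.2) over faces and grid points gives

$$\mathbb E_L[X(s)]\lesssim n\cdot\frac Ls\cdot n^3\eta^3\lesssim n^7\Phi^3Ls^2.$$

Let $Z$ be the number of pairs with $F_S(\theta)\le s_0$. In the same way, (3.1) with $s=s_0$ gives $\mathbb E_L[Z]\lesssim n^3\Phi L$.

Finally, for $a,h>0$,

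$$\frac1{\min\{a,h\}}=\frac1a+\int_0^a\mathbf 1_{\{h\le s\}}\frac{ds}{s^2}. \tag{3.3}$$

Hence $\kappa=Z/s_0+\int_0^{s_0}X(s)s^{-2}\,ds$, and

$$\mathbb E_L[\kappa]\lesssim\frac{n^3\Phi L}{s_0}+n^7\Phi^3Ls_0\lesssim n^5\Phi^2L.\qquad\square$$

We can now prove the main theorem.

**Theorem 3.1.** *Under Assumption 3.1, for every $L\ge1$ there is a random variable $\Gamma$, determined by the data, such that*

$$\mathbb E_L[\Gamma]\lesssim n^6\Phi^2L^3$$

*and the following holds whenever $\|A\|\le L$. For each of* NCPD, SBD *and* GSBD *that applies to the problem, every normalized $x^0\in K$ and every $\varepsilon\in(0,1]$, the iterates converge to a solution of* (1.1) *and*

$$\#\{k\mid\|d^k\|>\varepsilon\}\le\Gamma\log\frac2\varepsilon.$$

*In particular, the stopping test is met after at most $\Gamma\log(2/\varepsilon)$ iterations. The same count holds for every descent sequence.*

*Proof.* Apply Theorem 2.1 with $s=s_0\le1/(2n)$. We may take $\Gamma=CnL^2(L/s_0^2+\kappa)$, with $C$ depending only on $b$. We have $L/s_0^2\lesssim n^4\Phi^2L$, and Lemma 3.3 bounds $\mathbb E_L[\kappa]$. □

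To treat Framework 2, we need a lower bound on the threshold $\omega$ in (2.4). Only its logarithm matters, so a crude bound suffices. Let $\rho$ be the minimum of $1$ and all the numbers

$$\sigma\big((A-tB)_{T\cup\{i\},T}\big),\qquad\emptyset\ne T\subset I,\quad i\notin T,\quad|t|\le bL.$$

It does not depend on $D$. Lemma 3.1(a) with $j=1$, summed over $T$, $i$ and a grid of mesh $s$, gives

$$\mathbb P\{\rho\le s\}\lesssim2^nn^4\Phi^2Ls\qquad(0<s\le1). \tag{3.4}$$

In particular, $\rho>0$ almost surely.

**Lemma 3.4.** *Suppose that $\|A\|\le L$ and $\rho>0$. Then* (2.4) *holds with some $\omega\gtrsim\rho^2/L$. The vector returned by Framework 2 is a local minimizer of $\lambda$ on $K\setminus\{0\}$, strict up to scaling.*

*Proof.* Let $(S,\theta)$ be a pair, let $v$ be a unit eigenvector for it, and put $M=A-\theta B$ and $N=I\setminus S$. We first show that $\theta$ is simple and that

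$$|(Mv)_i|\ge\rho\quad(i\in N),\qquad|v_i|\gtrsim\rho/L\quad(i\in S),\qquad\gamma(S,\theta)\gtrsim\rho. \tag{3.5}$$

The first inequality follows from the definition of $\rho$ with $T=S$. The other claims are trivial if $|S|=1$.

Let $|S|\ge2$, $i\in S$ and $T=S\setminus\{i\}$. From $M_{ST}v_T=-v_iM_{S,\{i\}}$ we get $\rho\|v_T\|\lesssim L|v_i|$. Since $|v_i|\ge\frac12$ or $\|v_T\|\ge\frac12$, the second inequality follows.

If $\theta'$ is another eigenvalue, counted with multiplicity, the span of two corresponding eigenvectors contains a unit vector $z$ with $z_i=0$. Then $\rho\le\|M_Sz\|\le b|\theta-\theta'|$. This proves simplicity and the third inequality.

Now let $z$ attain $F=F_S(\theta)$. Write $z=\alpha v+z'$ with $v^\top Bz'=0$, choosing the sign of $v$ so that $\alpha\ge0$. Since $\|M_Sz'\|\le F$, (3.5) gives $\|z'\|\lesssim F/\rho$. Also,

$$\alpha v_i\ge-\|z'\|\quad(i\in S\cap J),\qquad\alpha(Mv)_i\ge-F-\|M\|\,\|z'\|\quad(i\in N).$$

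Suppose that $F\le c\rho^2/L$, with $c>0$ small enough in terms of $b$. Then $\alpha\ge\frac12$, and (3.5) forces $v_{S\cap J}>0$ and $(Mv)_N>0$. Thus $F=0$. In other words, every nonzero $F_S(\theta)$ exceeds $c\rho^2/L$.

For a nonterminal pair with $F_S(\theta)=0$, (3.5) shows that in (2.3) we have $T=S$, $a\gtrsim\rho/L$ and $\theta-\theta_1\gtrsim\rho$. Hence

$$\theta-\lambda(y(S,\theta))\gtrsim\rho^3/L^2.$$

On the other hand, Lemma 2.3 gives $F_S(\theta)\lesssim r(x)$ and $|\lambda(x)-\theta|\lesssim r(x)^2/\rho$ for the pair attached to $x$. So (2.4) holds when $\omega$ is a sufficiently small multiple of $\rho^2/L$.

Finally, let the pair be terminal, with $v$ scaled to unit length. Then $M_S$ is positive semidefinite with kernel spanned by $v$, and $(Mv)_i\ge\rho$ for $i\in N$. If $v+q\in K$, then $q_N\ge0$ and

$$(v+q)^\top M(v+q)\ge q_S^\top M_Sq_S+\big(2\rho-3\|M\|\,\|q\|\big)\|q_N\|.$$

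For small $q$, the right side is positive unless $q$ is a multiple of $v$. □

**Theorem 3.2.** *Under Assumption 3.1, for every $L\ge1$ there is a random variable $\Gamma'$, determined by the data, such that*

$$\mathbb E_L[\Gamma']\lesssim n^6\Phi^2L^3\big(n+\log(\Phi L)\big)$$

*and the following holds almost surely on $\{\|A\|\le L\}$. From every starting point, Framework 2 stops within $\Gamma'$ iterations. It returns an exact solution of* (1.1) *that is a local minimizer of $\lambda$ on $K\setminus\{0\}$, strict up to scaling.*

*Proof.* Take $\omega$ from Lemma 3.4, which also gives the assertion about the output. By the proof of Theorem 2.2, at most $\kappa$ iterations have $r_k\le\omega$. Theorem 2.1(a) and (b) bound the number of the others. We may therefore take

$$\Gamma'=CnL^2\Big(\frac L{s_0^2}+\kappa\log\frac{2L}\rho\Big).$$

In view of Lemma 3.3, it remains to estimate $\mathbb E_L[\kappa\log(1/\rho)]$.

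There are at most $n2^n$ pairs. For $0<a\le s_0$, (3.3) therefore gives

$$\kappa\le\frac{n2^n}a+\int_0^aX(s)\frac{ds}{s^2}.$$

Take $a=2^{-l/2}s_0$ with an integer $l\ge0$. By (3.4) and Lemma 3.3,

$$\mathbb E_L\big[\kappa\mathbf 1_{\{\rho\le2^{-l}\}}\big]\lesssim\frac{4^nn^5\Phi^2L\,2^{-l}}a+n^7\Phi^3La\lesssim n^5\Phi^2L\cdot4^nn^2\Phi\,2^{-l/2}.$$

The left side is also $\lesssim n^5\Phi^2L$, by Lemma 3.3. Since $\log_2(1/\rho)\le\sum_{l\ge0}\mathbf 1_{\{\rho\le2^{-l}\}}$, we conclude that

$$\mathbb E_L[\kappa\log(1/\rho)]\lesssim n^5\Phi^2L\sum_{l\ge0}\min\{1,4^nn^2\Phi\,2^{-l/2}\}\lesssim n^5\Phi^2L\,(n+\log\Phi).\qquad\square$$

## 4. Examples

In these examples $J=I$ and $B$ is the identity, so all implied constants are absolute.

**Example 4.1.** The test matrices of [23, Example 4.2] are $A=W+W^\top$, where the entries of $W$ are independent and uniform on $[-1,1]$. Assumption 3.1 holds with $\Phi=1$, and $\|A\|\le2n$ always.

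From the worst starting point, NCPD and SBD therefore meet their stopping test after an expected $O(n^9\log(2/\varepsilon))$ iterations. Framework 2 finds an exact local minimizer after an expected $O(n^{10})$ iterations.

**Example 4.2.** Let $A_0$ be any symmetric matrix with $\|A_0\|\le1$, and let $0<\delta\le\frac12$. Put $G=A_0+E$, where $E$ is symmetric and its entries on and above the diagonal are independent and uniform on $[-\delta/n,\delta/n]$.

Then $\|E\|\le\delta$, and we may take $L=2$ and $\Phi=n/(2\delta)$. Averaged over the noise and the $2^n$ sign patterns, NCPD and SBD need $O(n^8\delta^{-2}\log(2/\varepsilon))$ iterations from the worst starting point, whatever $A_0$ is.

**Example 4.3.** Random signs alone do not give a bound of the form $C(n,L)\log(2/\varepsilon)$. Let $A=\operatorname{diag}(0,\delta)$ with $0<\delta\le1$. This matrix is unaffected by sign changes. Run NCPD from $(\frac12,\frac12)$ and write $x^k=(1-t_k,t_k)$.

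The quotient $\lambda$ increases with $t$, so $t_k$ is nonincreasing. For $\frac14\le t\le\frac12$ we have $g_1<0$ and

$$|d_1|\ge|g_1|=\frac{2\delta t^2(1-t)}{\|x\|^4}>\frac\delta{16}.$$

Moreover $\|d\|_1\le2\sqrt2\,\|g\|\le8\delta$, so $|t_{k+1}-t_k|\le8\delta$. With $\varepsilon=\delta/16$, the stopping test therefore fails for all $k\le1/(512\varepsilon)$.

## 5. Conclusions

The descent algorithms of Zou and Lei converge as whole sequences for all symmetric data with $B$ positive definite. Under random signs, bounded conditional densities and bounded norms, their expected iteration count from the worst starting point is polynomial in $n$ and linear in $\log(1/\varepsilon)$. With an exact eigenvalue step they terminate finitely, and in the same random model they reach a local minimizer in an expected polynomial number of iterations.

Three questions are left open here. First, we have no matching lower bound in $n$, and the exponents are probably far from optimal. Second, a non-diagonal $B$ must undergo the same sign changes as $A$, so the tests with a fixed tridiagonal $B$ in [23, Example 4.4] are covered only by Section 2. Third, we have not shown that Framework 1 by itself avoids saddle points from almost every starting point.

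## References

[1] *I. Adler, R. M. Karp, R. Shamir*: A simplex variant solving an $m\times d$ linear program in $O(\min(m^2,d^2))$ expected number of pivot steps. J. Complexity 3 (1987), 372–387.

[2] *D. Armentano, C. Beltrán, P. Bürgisser, F. Cucker, M. Shub*: A stable, polynomial-time algorithm for the eigenpair problem. J. Eur. Math. Soc. 20 (2018), 1375–1437.

[3] *R. Beier, B. Vöcking*: Typical properties of winners and losers in discrete optimization. SIAM J. Comput. 35 (2006), 855–881.

[4] *C. P. Brás, A. Fischer, J. J. Júdice, K. Schönefeld, S. Seifert*: A block active set algorithm with spectral choice line search for the symmetric eigenvalue complementarity problem. Appl. Math. Comput. 294 (2017), 36–48.

[5] *Y. Chen, S. Pan, A. Qi*: Explicit KL exponents for PLQ functions on the sphere. arXiv:2611.32392 (2026).

[6] *D. Cortild, C. Cartis*: From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282 (2026).

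[7] *J. Fearnley, P. W. Goldberg, A. Hollender, R. Savani*: The complexity of computing KKT solutions of quadratic programs. J. ACM 72 (2025), no. 5.

[8] *A. Ghosh, A. Hollender*: The complexity of symmetric bimatrix games with common payoffs. arXiv:2410.08031 (2024).

[9] *J. J. Júdice, M. Raydan, S. S. Rosa, S. A. Santos*: On the solution of the symmetric eigenvalue complementarity problem by the spectral projected gradient algorithm. Numer. Algorithms 47 (2008), 391–407.

[10] *N. Minami*: Local fluctuation of the spectrum of a multidimensional Anderson tight binding model. Commun. Math. Phys. 177 (1996), 709–725.

[11] *A. Montanari, E. Richard*: Non-negative principal component analysis: Message passing algorithms and sharp asymptotics. IEEE Trans. Inf. Theory 62 (2016), 1458–1484.

[12] *Y.-S. Niu*: An accelerated DC programming approach with exact line search for the symmetric eigenvalue complementarity problem. arXiv:2301.09098 (2023).

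[13] *B. N. Parlett*: The Symmetric Eigenvalue Problem. SIAM, Philadelphia, 1998.

[14] *A. Pinto da Costa, J. A. C. Martins, I. N. Figueiredo, J. J. Júdice*: The directional instability problem in systems with frictional contacts. Comput. Methods Appl. Mech. Eng. 193 (2004), 357–384.

[15] *M. Queiroz, J. Júdice, C. Humes, Jr.*: The symmetric eigenvalue complementarity problem. Math. Comput. 73 (2004), 1849–1863.

[16] *M. Rudelson, R. Vershynin*: Smallest singular value of a random rectangular matrix. Commun. Pure Appl. Math. 62 (2009), 1707–1739.

[17] *A. Seeger*: Eigenvalue analysis of equilibrium processes defined by linear complementarity conditions. Linear Algebra Appl. 292 (1999), 1–14.

[18] *A. Seeger, M. Torki*: Local minima of quadratic forms on convex cones. J. Glob. Optim. 44 (2009), 1–28.

[19] *D. A. Spielman, S.-H. Teng*: Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. J. ACM 51 (2004), 385–463.

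[20] *M. J. Todd*: Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems. Math. Program. 35 (1986), 173–192.

[21] *F. Wegner*: Bounds on the density of states in disordered systems. Z. Phys. B 44 (1981), 9–15.

[22] *Y. Yomdin*: The geometry of critical and near-critical values of differentiable mappings. Math. Ann. 264 (1983), 495–515.

[23] *L. Zou, Y. Lei*: The descent algorithms for solving symmetric Pareto eigenvalue complementarity problem. Appl. Math. 68 (2023), 441–465.
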